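# Off-Policy Temporal-Difference Learning with Heavy-Tailed Weights and Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an off-policy version of linear TD(λ) that needs no condition on the variance of the importance weights, and we show that its use of data and memory is nearly optimal. Precup, Sutton and Dasgupta (2001) proved that importance sampled TD(λ) converges to the on-policy solution if the product of the correction ratios has bounded variance. The new algorithm agrees with theirs until that product crosses a threshold. It then sets the episode aside and completes it from transitions observed later. It converges to the same solution under their remaining assumptions, with memory linear in the number of features. We bound its mean squared error in terms of the tail of the weights, the coverage of the behavior policy and the memory available. A lower bound for all learners shows that this dependence is optimal, up to logarithmic factors, for every tail. The rate results require enough episodes for each state–action pair to be seen repeatedly.

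---

Linear TD(λ) is stable when its updates follow the distribution of the policy being evaluated (Tsitsiklis & Van Roy, 1997), and it can diverge otherwise. Precup, Sutton and Dasgupta (2001) restored that distribution by weighting each update with a product of importance sampling ratios. Their convergence theorem assumes that the product has bounded variance. This can fail in a problem with a single state, and the conclusion can fail with it (Section 5).

Later work has avoided the assumption in several ways. Gradient TD methods (Sutton et al., 2009) accept a different limit, which can be a much poorer approximation (Kolter, 2011). Emphatic TD (Sutton, Mahmood & White, 2016) converges despite infinite variance with step sizes of order $1/t$ (Yu, 2015). For general stochastic approximation, a $p$-th moment suffices if the step sizes are $p$-summable (Nguyen et al., 2026). Truncating the products gives finite-sample bounds (Zhang & Whiteson, 2022; Guan, Xu & Liang, 2022), but at a price in bias or rate. With only a $p$-th moment, $1<p<2$, truncated averages over $n$ episodes guarantee a squared error of order $n^{-(2-2/p)}$ (cf. Bubeck, Cesa-Bianchi & Lugosi, 2013).

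Other methods exploit the recurrence of states. One can learn the ratio of the two visitation frequencies, given a table or a function class able to represent it (Hallak & Mannor, 2017; Liu et al., 2018; van der Laan & Kallus, 2026). One can also store the data and stitch transitions into new trajectories (Fonteneau et al., 2013; Mandel et al., 2016; Sussex et al., 2018).

This paper determines what can be achieved between these extremes. Suppose that each relevant pair appears on average at least once in $\tau$ episodes, that the visitation frequencies of the two policies have a bounded ratio, and that the weights have a bounded $p$-th moment. For $n$ somewhat larger than $\tau$, we show that the best squared error attainable with $M$ bits of memory is

$$\frac{(1+\tau/M)^{2/p-1}}{n},$$

apart from logarithms and factors involving the horizon and the features. For $p=3/2$ and very small memory this is $\tau^{1/3}/n$. Truncation guarantees only $n^{-2/3}$, and the best guarantee that ignores the tail is $\tau/n$.

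The algorithm builds on three existing ideas. Mandel et al. (2016) obtain exact on-policy experience by consuming each logged transition once. Das Sarma, Gollapudi and Panigrahy (2011) extend random walks as suitable edges arrive in a stream. Wang, Agarwal and Dudík (2017) switch from importance sampling to another estimator when the weight is large. Our contributions are the combined algorithm, its rate for an arbitrary tail, and the matching lower bound.

## 1. Notation and Main Result

An episode is a sequence $x_0,r_1,x_1,\dots,x_{T-1},r_T$ of state–action pairs $x_t=(s_t,a_t)$ and rewards. The first pair has a fixed distribution. Later actions are drawn from the target policy $\pi$ or the behavior policy $b$, as indicated by a subscript on $E$ or $\Pr$. The learner observes independent episodes generated by $b$. We keep five of the six assumptions of Precup et al., the second in a weaker form:

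1. The state and action sets are finite.
2. $b(s,a)>0$ whenever $\pi(s,a)>0$.
3. Both policies terminate with probability one from every pair.
4. The rewards are bounded.
5. The step sizes satisfy $\alpha_k\ge0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

Let $\rho_t=\pi(x_t)/b(x_t)$, and let $\bar\rho$ be its largest possible value. Put $W_t=\rho_1\cdots\rho_t$, $W_0=1$ and $W^*=\max_{t<T}W_t$. The sixth assumption, which we drop, bounds $E_b[W_{T-1}^2]$.

Let $\mathcal X$ be the set of pairs reachable under $\pi$, and $P$ the substochastic transition matrix of $\pi$ on $\mathcal X$. Let $\mu(x)$ be the expected number of visits to $x$ in an episode of $\pi$, and put $D=\operatorname{diag}\mu$. The integer $H$ bounds the expected length of an episode of $\pi$ started anywhere in $\mathcal X$. Throughout, $c$ is an absolute positive constant that may change from line to line, and $\log$ is to base 2.

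The action values $Q^\pi$ are approximated by $\Phi\theta$, where $\Phi$ has rows $\phi(x)^\top$, $x\in\mathcal X$, and $\theta\in\mathbb R^d$. We scale so that $|r_t|\le1$ and $\|\phi\|\le1$. All increments lie in the span of these rows, so we may assume that $\Phi$ has rank $d$. For $\gamma,\lambda\in[0,1]$, write $\phi_t=\phi(x_t)$, $e_{-1}=0$, $e_t=\gamma\lambda e_{t-1}+\phi_t$, and

$$\Delta_t=(r_{t+1}-\theta^\top\phi_t)\,e_t+\gamma(\theta^\top\phi_t)\,e_{t-1}.\tag{1}$$

With $\phi_T=0$, the sum $\sum_{t<T}\Delta_t$ equals the usual TD(λ) increment $\sum_{t<T}(r_{t+1}+\gamma\theta^\top\phi_{t+1}-\theta^\top\phi_t)e_t$. The increment of Precup et al. is $\sum_{t<T}W_t\Delta_t$.

Put $G=\gamma P$, $G_\lambda=(1-\lambda)\sum_{k\ge0}\lambda^kG^{k+1}$ and $\beta=\|G_\lambda\|_D$. The Markov property gives the familiar formula

$$E_\pi\sum_{t<T}\Delta_t=\Phi^\top D(I-G_\lambda)(Q^\pi-\Phi\theta)=A(\theta_\pi-\theta),\qquad A=\Phi^\top D(I-G_\lambda)\Phi .\tag{2}$$

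This defines the on-policy solution $\theta_\pi$. We check in Section 2 that $y^\top Ay\ge\kappa\|y\|^2$ for all $y$ and some $\kappa>0$.

Figure 1 gives the algorithm. With $\Lambda=\infty$ and $\ell=1$ it is the algorithm of Precup et al. It stores $O(md)$ numbers and $m$ pairs, and each transition costs $O(d)$ operations and a dictionary access. The choice $m=1$ is always allowed.

> **Parameters:** threshold $\Lambda\ge1$, number of slots $m$, batch size $\ell$.
>
> In round $k$, fix $\theta=\theta_k$ and set $\Sigma=0$. Alternate steps 1 and 2 until $\ell$ episodes have been opened and no record is parked.
>
> 1. **Collect.** While fewer than $\ell$ episodes have been opened and fewer than $m$ records are parked, open the next behavior episode. Add $W_t\Delta_t$ to $\Sigma$ at each step until $W_t>\Lambda$. If that happens, park the record $(x_t,e_{t-1},W_t)$ instead, and ignore the rest of the episode.
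> 2. **Drain.** While any record is parked, watch further behavior episodes. Whenever a pair $x$ with a parked record is executed, give the transition to the oldest such record $(x,e,W)$. Compute $\Delta$ and the new trace $e'$ as in (1), and add $W\Delta$ to $\Sigma$. If the next state $s'$ is terminal, delete the record. Otherwise draw $a'\sim\pi(s',\cdot)$ and change the record to $((s',a'),e',W)$.
>
> Finally, set $\theta_{k+1}=\theta_k+\alpha_k\Sigma/\ell$.

*Figure 1. Deferred TD(λ).*

Three quantities govern the rate. Let $q(x)$ be the probability that a behavior episode executes $x$, which is positive on $\mathcal X$ by assumption 2. Choose an integer $\tau\ge2$ and a number $C$ such that

$$q(x)\ge1/\tau\quad\text{and}\quad\mu(x)\le Cq(x)\qquad\text{for all }x\in\mathcal X.\tag{3}$$

Let $\psi(w)=\Pr_\pi(W^*>w)$ be the tail of the weights. Define

$$\Gamma_m=1+\sup_{w\ge1}\ \psi(w)\,\min\Big\{w,\ \tau\psi(w),\ C+\frac{\tau\psi(w)}m\Big\}.\tag{4}$$

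For the lower bound, an *$M$-bit learner* is any procedure that keeps one of $2^M$ memory states between episodes, $M\ge1$, and computes its estimate from the final state. It sees each episode in full, and it knows the state–action set, both policies and the features. Its updates may be random, depend on time, and use unlimited computation.

Given a nonincreasing $\psi:[1,\infty)\to[0,1]$, let $\mathcal P(\psi,C,\tau)$ be the class of problems that satisfy (3), have tail at most $\psi$, and are otherwise benign. By this we mean that $d=1$, $A\ge1$, $|\theta_\pi|\le1$, $\bar\rho\le2$, there are at most $\tau^2$ pairs, and episodes have at most $3+\log\tau$ steps. For this class, $\Gamma_m$ is computed from the given $\psi$.

**Theorem 1** *Let assumptions 1–4 hold.*

*(a) For every finite $\Lambda\ge1$, all $m,\ell\ge1$ and all step sizes satisfying assumption 5, deferred TD(λ) converges to $\theta_\pi$ with probability one and in mean square. If $\beta<1$, then*
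$$\|\Phi\theta_\pi-Q^\pi\|_D\le(1-\beta^2)^{-1/2}\min_\theta\|\Phi\theta-Q^\pi\|_D .$$

*(b) Let $\Xi=c\,\bar\rho H^6\kappa^{-2}\log^{11}(2n|\mathcal X|)$ and suppose that $n\ge\Xi\tau$. Tuned as in Section 3, without knowledge of $\psi$ or $C$, deferred TD(λ) with $m$ slots uses at most $n$ episodes and returns $\hat\theta$ with*
$$E\|\hat\theta-\theta_\pi\|^2\le\Xi\,(1+\|\theta_\pi\|)^2\,\frac{\Gamma_m}n .$$

*(c) Let $\psi$ be any tail bound, $C\ge6$ and $n\ge\tau$. For every $M$-bit learner using $n$ episodes, some problem in $\mathcal P(\psi,C,\tau)$ has*
$$E(\hat\theta-\theta_\pi)^2\ge\frac{1}{c\log^2\tau}\cdot\frac{\Gamma_M}n .$$

The three parts are proved in Sections 2, 3 and 6. Section 4 converts slots into bits, so that (b) and (c) can be compared directly.

## 2. Convergence and Error Bounds

Let $\zeta$ be the first $t<T$ with $W_t>\Lambda$, and put $\zeta=\infty$ if there is none. A *switched episode* follows $b$ up to and including the choice of $a_\zeta$, and follows $\pi$ afterwards. We mark its law with the subscript $\Lambda$. Its increment is $\Delta=\sum_{t<T}W_{t\wedge\zeta}\Delta_t$. Define

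$$V(\Lambda)=E_\pi\min(W^*,\Lambda)=1+\int_1^\Lambda\psi(w)\,dw .$$

We will use a standard estimate known as Khas'minskii's lemma. Let $N$ count the visits of a trajectory of $\pi$, started in $\mathcal X$, to some set of pairs. Bound $N^k$ by $k!$ times the number of weakly increasing $k$-tuples of visit times. The Markov property then gives $EN^k\le k!\,H^{k-1}EN$, and hence

$$E\exp(N/2H)\le1+EN/H\le2 .\tag{5}$$

**Theorem 2** *Let $\Lambda<\infty$. Each round ends with probability one. Given the past, $\Sigma$ is a sum of $\ell$ independent copies of $\Delta$. Moreover,*
$$E_\Lambda\Delta=A(\theta_\pi-\theta),\qquad E_\Lambda\|\Delta\|^2\le\nu\,(1+\|\theta\|)^2,\qquad\nu=c\,\bar\rho H^4\log^4(2\Lambda)\,V(\Lambda).$$

**Proof:** Give each of the $\ell$ episodes to be opened its own sequence of independent uniform random variables. Use the $j$-th sequence to generate episode $j$ until it is parked. Continue to use it for the outcome of every transition given to its record, and for the actions $a'$. Generate everything else from a separate sequence.

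The choice of sequence is always made before its next variable is read, and no variable is read twice. The construction therefore gives the whole process its correct law. Each of the $\ell$ sequences determines a complete switched episode, whatever the order in which records are served, and these episodes are independent. They are finite by assumption 3. Records are parked only in $\mathcal X$, and every pair of $\mathcal X$ is executed infinitely often, so the round ends.

The laws of a switched episode and an episode of $\pi$ differ only in the action probabilities up to time $\zeta$. Thus, for every bounded function $f$ of $(x_0,r_1,\dots,x_t,r_{t+1})$,

$$E_\Lambda[W_{t\wedge\zeta}\,f;\ t<T]=E_\pi[f;\ t<T].\tag{6}$$

We have $W_{t\wedge\zeta}\le\bar\rho\min(W^*,\Lambda)$ and $V(\Lambda)\ge1$. Equations (5) and (6) therefore give

$$E_\Lambda[W_{t\wedge\zeta}^2;\ t<T]=E_\pi[W_{t\wedge\zeta};\ t<T]\le\bar\rho\,V(\Lambda)\min\{1,\ 2\Lambda\exp(-t/2H)\}.$$

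Also $\|\Delta_t\|\le2(t+1)(1+\|\theta\|)$ and

$$\sum_{t\ge0}(t+1)\min\{1,\ \sqrt{2\Lambda}\exp(-t/4H)\}\le cH^2\log^2(2\Lambda).$$

Minkowski's inequality now gives the bound on the second moment. It also justifies summing (6) over $t$ with $f=\Delta_t$, which gives the mean by (2). ∎

**Proof of Theorem 1(a):** The analysis of the limit is the on-policy one (Bertsekas & Tsitsiklis, 1996; Tsitsiklis & Van Roy, 1997, 1999), and we include it for completeness. Since $\mu^\top P\le\mu^\top$, Jensen's inequality gives $\|G\|_D\le1$. Equivalently, $2\langle g,(I-G)g\rangle_D\ge\|(I-G)g\|_D^2$ for all $g$. Now $I-G_\lambda=(I-\lambda G)^{-1}(I-G)$, and $I-G$ is invertible by assumption 3. For $f=(I-\lambda G)g\ne0$ it follows that

$$\langle f,(I-G_\lambda)f\rangle_D=(1-\lambda)\langle g,(I-G)g\rangle_D+\lambda\|(I-G)g\|_D^2>0 .$$

This proves that $\kappa$ exists. Note also that $\kappa\le\|A\|\le E_\pi[T(T+1)]\le3H^2$.

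Let $\Pi$ be the $D$-orthogonal projection onto the range of $\Phi$, and let $f=\Phi\theta_\pi-Q^\pi$. By (2), $\Pi f=\Pi G_\lambda f$. Hence $\|f\|_D^2\le\beta^2\|f\|_D^2+\|\Pi Q^\pi-Q^\pi\|_D^2$, which is the error bound.

For convergence, put $R=1+\|\theta_\pi\|$ and $L=\|A\|^2+2\nu/\ell$. Write $E_k$ for expectation given the rounds before round $k$. By Theorem 2,

$$E_k\|\theta_{k+1}-\theta_\pi\|^2\le(1-2\kappa\alpha_k+L\alpha_k^2)\|\theta_k-\theta_\pi\|^2+2\alpha_k^2\nu R^2/\ell .\tag{7}$$

Once $\alpha_k\le\kappa/L$, the first factor is at most $1-\kappa\alpha_k$. By the supermartingale convergence theorem, with probability one $\|\theta_k-\theta_\pi\|^2$ converges and $\sum\alpha_k\|\theta_k-\theta_\pi\|^2$ is finite. The limit is zero because $\sum\alpha_k=\infty$. Taking expectations in (7) and iterating gives convergence in mean square. ∎

## 3. Choosing the Threshold

A low threshold gives small variance but causes long waits. The following lemma shows how low it can be set while keeping the waits short. From now on $\ell=\tau$, and

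$$f(w)=\min\{\tau\psi(w),\ C+\tau\psi(w)/m\}.$$

**Lemma 1** *Suppose that $\Lambda\ge f(\Lambda)$. For every integer $u\ge1$, a round uses more than $17H^2u^3\tau$ behavior episodes with probability at most $(2|\mathcal X|+2\tau+6)\exp(-u)$.*

**Proof:** Let $N_0$ be the number of records parked in the round, and $N_x$ the number of transitions from $x$ given to records. Every record has weight above $\Lambda$, so (6) implies

$$EN_0\le\tau\psi(\Lambda)/\Lambda,\qquad EN_x\le\tau\mu(x)/\Lambda .$$

If $\Lambda\ge\tau\psi(\Lambda)$, then $EN_0\le1$, and so $EN_x\le H$. If $\Lambda\ge C+\tau\psi(\Lambda)/m$, then $EN_0\le m$ and $EN_x\le\tau q(x)$. Since $\tau q(x)\ge1$, in both cases

$$EN_0\le m,\qquad EN_x\le H\tau q(x).$$

There are at most $\lceil N_0/m\rceil$ nonempty drains. As $N_0$ is binomial, $E\exp(N_0/m)\le6$. So there are more than $u$ drains with probability at most $6\exp(-u)$. By (5), some record needs more than $2Hu$ transitions with probability at most $2\tau\exp(-u)$. By (5) and independence, $E\exp(N_x/2H)\le\exp(\tau q(x))$, and hence

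$$\Pr\big(N_x\ge4Hu\tau q(x)\big)\le\exp(-u).$$

Call a draining episode *$x$-busy* if it begins with a record parked at $x$. Whether an episode is $x$-busy is known before it starts. The indicators that successive $x$-busy episodes execute $x$ are therefore independent with mean $q(x)$. We extend this sequence by independent coins after the round ends. Each success during the round contributes at least one to $N_x$.

By the Chernoff bound, the first $8Hu\tau$ indicators sum to less than $4Hu\tau q(x)$ with probability at most $\exp(-u)$. Thus the number of $x$-busy episodes exceeds $8Hu\tau$ with probability at most $2\exp(-u)$.

Suppose that none of these events occurs, for any $x$. In a given drain, consider the record that finishes last. It is parked at no more than $2Hu$ different pairs, and every episode of the drain is busy for one of them. The drain therefore lasts at most $16H^2u^2\tau$ episodes. There are at most $u$ drains, and collecting uses $\tau$ episodes. ∎

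The threshold can now be found by trial. Set

$$J=1+\lceil\log\tau\rceil,\quad u=\big\lceil\ln\big(n^2(2|\mathcal X|+2\tau+6)\big)\big\rceil,\quad K=\Big\lfloor\frac n{17H^2u^3\tau J}\Big\rfloor,\quad\alpha=\frac{\ln n}{\kappa K}.$$

For $\Lambda=1,2,4,\dots,2^{J-1}$ in turn, start from $\theta_0=0$ and attempt $K$ rounds with constant step size $\alpha$. Abandon the attempt if it is unfinished after $17H^2u^3\tau K$ episodes. Return $\theta_K$ from the first completed attempt, or $0$ if there is none. At most $n$ episodes are used.

**Proof of Theorem 1(b):** Write $\mathcal L=\log(2n|\mathcal X|)$, so that $J,u\le c\mathcal L$. Every threshold tried has $V(\Lambda)\le\Lambda<2\tau$. The constant $L$ in (7) is therefore at most $c\bar\rho H^4\mathcal L^4$. If the constant in $\Xi$ is large enough, $n\ge\Xi\tau$ implies $K\ge L\kappa^{-2}\ln n$, that is, $\alpha\le\kappa/L$.

Let $\theta^\Lambda$ be the result that the attempt with threshold $\Lambda$ would give if it were never abandoned. Conditionally on the attempt being started, iterating (7) gives

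$$E\|\theta^\Lambda-\theta_\pi\|^2\le R^2\Big(\frac1n+\frac{2\nu\ln n}{\kappa^2K\tau}\Big)\le2R^2 .\tag{8}$$

Let $\Lambda^*$ be the smallest listed threshold with $\Lambda\ge f(\Lambda)$. It exists because $f\le\tau$. Every smaller listed threshold $w$ has $w<f(w)$, and so $w\psi(w)\le\Gamma_m$ by (4). Thus, for every listed $\Lambda\le\Lambda^*$,

$$V(\Lambda)\le1+\sum_{1\le2^j<\Lambda}2^j\psi(2^j)\le J\,\Gamma_m .$$

By Lemma 1, the attempt with threshold $\Lambda^*$ is abandoned with probability at most $K/n^2\le1/n$. The squared error of the output is at most the sum of $\|\theta^\Lambda-\theta_\pi\|^2$ over the attempts started, plus $R^2$ if all of them fail. By (8), the attempts beyond $\Lambda^*$ and the case of total failure contribute at most $(2J+1)R^2/n$ in expectation.

There are at most $J$ other attempts. For each of them we use the first bound in (8), with $\nu\le c\bar\rho H^4\mathcal L^4J\Gamma_m$ and $K\tau\ge n/(34H^2u^3J)$. The total is at most $c\bar\rho H^6\kappa^{-2}\mathcal L^{11}R^2\Gamma_m/n$. ∎

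**Corollary 1** *If $E_b[W_{T-1}^p]\le B$ for some $p\in[1,2]$, then*
$$\Gamma_m\le1+BC^{2-p}+B^{2/p}(\tau/m)^{2/p-1}\qquad\text{and}\qquad\Gamma_1\le1+B^{2/p}\tau^{2/p-1}.$$

**Proof:** Define $\zeta$ with threshold $w$. Since $\pi$ terminates, on $\{\zeta<T\}$ the weight $W_\zeta$ is the conditional mean of $W_{T-1}$ under $b$, given the history up to $x_\zeta$. Jensen's inequality gives

$$\psi(w)=E_b[W_\zeta;\ \zeta<T]\le w^{1-p}E_b[W_\zeta^p;\ \zeta<T]\le Bw^{1-p}.$$

The expression under the supremum in (4) is then at most

$$\min\{Bw^{2-p},\,BCw^{1-p}\}+\min\{Bw^{2-p},\,B^2w^{2-2p}\tau/m\}.$$

The two minima are largest at $w=C$ and at $w^p=B\tau/m$, respectively. For $m=1$ the second minimum alone is a bound. ∎

The case $p=2$ is the assumption of Precup et al., and there the bound does not involve $\tau$. The case $p=1$ always holds, with $B=1$.

## 4. Implementation in Finite Memory

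On the class $\mathcal P(\psi,C,\tau)$ we may take $\kappa=1$ and $H=\lceil3+\log\tau\rceil$, so that $\Xi\le c\log^{17}n$.

**Theorem 3** *If $n\ge c\tau\log^{17}n$ and $M\ge c\log^2n$, then some $M$-bit learner has mean squared error at most $c\,\Gamma_M(\log^{19}n)/n$ throughout $\mathcal P(\psi,C,\tau)$.*

**Proof:** Store each record as the list of pairs it has visited. This takes $O(\log^2\tau)$ bits and determines its trace and weight exactly. Clip $\theta$ to $[-1,1]$ after each round, which cannot increase the error. Round $\theta$, and each term added to $\Sigma$, to a multiple of $n^{-3}$. Then $\theta$, $\Sigma$ and the counters need $O(\log n)$ bits.

A round has at most $\tau H$ terms, and $\alpha\le1$. Rounding therefore changes each update by at most $(H+1)n^{-3}\le n^{-2}$. This adds at most $4n^{-2}$ to (7) and at most $4/n$ to (8). The durations of the rounds are unchanged.

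Theorem 1(b) thus holds, with a larger constant, for $m=\lfloor M/(c\log^2n)\rfloor$ slots. Finally, (4) is monotone in $\psi$, and $\Gamma_m\le(M/m)\Gamma_M$. ∎

Together with Theorem 1(c), this identifies the minimax error in this range as $\Gamma_M/n$, up to powers of $\log n$.

## 5. An Illustration

The sixth assumption cannot simply be deleted from the original theorem. Consider the following variant of Example 5.5 of Sutton and Barto (2018). There is one state and there are two actions. *Stay* returns to the state and has reward 0 and feature 0. *Quit* ends the episode, has feature 1, and pays a fair random sign. The first action is *stay*. After that, $\pi$ stays with probability $1/2$ and $b$ stays with probability $1/16$. Here $\theta_\pi=0$.

Take $\alpha_k=k^{-3/4}$ for $k\ge1$, so that assumptions 1–5 hold. An episode with $j$ further stays has final weight $8^{j+1}/15$. The event $16^j\ge k$ is the same as $\alpha_k8^j\ge1$, and it has probability at least $1/(16k)$ in episode $k$. By the Borel–Cantelli lemma it occurs infinitely often. Each time, the original algorithm moves by at least $\frac8{15}(1-|\theta_k|)$. With probability one it therefore fails to converge to $\theta_\pi$.

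Deferred TD(λ) converges on this problem with the same step sizes, one slot and any finite threshold.

## 6. On the Possibility of Faster Methods

We now prove Theorem 1(c). The hard problems hide $\theta_\pi$ in a weak correlation between two observations that seldom occur in the same episode.

Related limits are known for estimating correlations with little communication (Hadar et al., 2019) and for testing distributions with little memory (Diakonikolas et al., 2019). Step 2 of Lemma 3 is a strong data-processing argument of the kind used by Hadar et al. A bound of the same shape as the memory term of Lemma 3 appears, for a different testing problem, in work on streaming entropy estimation (arXiv:2612.32352). We prove the version needed here.

Write $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and measure information in nats. The metric $d_H$ does not increase under channels, and its square is subadditive over products. It satisfies $\mathrm{TV}\le d_H$ and $d_H^2\le\mathrm{KL}$. Let $\mathcal K(y)$ be the output law of a channel fed with independent signs of means $y_t\in[-\frac12,\frac12]$. A direct computation for one sign, with the properties just listed, gives

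$$d_H^2\big(\mathcal K(y),\mathcal K(y')\big)\le\tfrac12\|y-y'\|^2.\tag{9}$$

Talagrand (1996) proved that any law $Q$ on $\mathbb R^k$ can be coupled with the standard Gaussian law $Q_0$ at mean squared distance at most $2\,\mathrm{KL}(Q\|Q_0)$. The Gaussian distribution function is 1-Lipschitz, so the same holds when $Q_0$ is uniform on $[-\frac12,\frac12]^k$.

The next lemma is a form of a known inequality (Jacod & Shiryaev, 2003, Chapter V).

**Lemma 2** *Let $P$ and $Q$ be laws of a finite sequence of finite-valued variables, with conditional laws $P_j$ and $Q_j$ given the past. Put $\delta=\sum_jE_P\,d_H^2(P_j,Q_j)$. Then $\mathrm{TV}(P,Q)\le7\sqrt\delta$.*

**Proof:** Let $y_j=1-\sqrt{Q_j/P_j}$, evaluated at the $j$-th variable. Under $P$, its conditional mean is $\frac12d_H^2(P_j,Q_j)$ and its conditional second moment is at most $d_H^2(P_j,Q_j)$. Hence $E\sum y_j^2\le\delta$ and $E|\sum y_j|\le\delta/2+\sqrt\delta$. Furthermore,

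$$\Big(1-\prod_j(1-y_j)^2\Big)_+\le2\Big|\sum_jy_j\Big|+4\sum_jy_j^2 .$$

This is immediate if some $y_j>\frac12$, and otherwise follows from $\ln(1-y)\ge-y-y^2$. The left side has mean $\mathrm{TV}(P,Q)$. So $\mathrm{TV}(P,Q)\le\min\{1,2\sqrt\delta+5\delta\}\le7\sqrt\delta$. ∎

Consider the following stream, with parameters $\varepsilon,v\in[0,1]$ and an integer $N\ge1$. A hidden vector $\sigma$ is uniform on $[-\frac12,\frac12]^N$. Given $\sigma$, the samples $(U_t,I_t,J_t,Z_t,Y_t)$ are independent and are drawn as follows.

- The flag $U_t$ is 1 with probability $\varepsilon$. The label $I_t$ is independently uniform on $\{1,\dots,N\}$.
- If $U_t=1$, then $J_t=I_t$. Otherwise $J_t$ is an independent uniform label.
- Given these, $Z_t$ and $Y_t$ are independent signs with means $\sigma_{I_t}$ and $v\sigma_{J_t}$.

**Lemma 3** *Let $P_v$ be the joint law of $\sigma$ and the state of an $M$-bit learner after $n$ samples. Then*
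$$\mathrm{TV}(P_v,P_0)\le c\,v\sqrt{(n+N)\,\omega},\qquad\omega=\min\Big\{1,\ \varepsilon+\frac{M\log^2(2N)}N\Big\}.$$

**Proof:** Call the collection $\mathcal D$ of all flags and labels the *design*. The bound with 1 in place of $\omega$ follows from (9), conditionally on $(\sigma,\mathcal D)$.

For the other bound, put $k^*=\lfloor\log N\rfloor$. Append ignored samples so that the length $n'\le n+N$ is a multiple of $2^{k^*}$. For $0\le k\le k^*$, divide time into consecutive *$k$-blocks* of length $2^k$. Let $F_k$ be the set of times $t$ such that $J_t$ occurs only once among all the $I$- and $J$-labels of its $k$-block. These sets decrease with $k$. Put $F_{k^*+1}=\varnothing$.

Let $Q_k$ be the experiment in which $Y_t$ has mean $0$ for $t\in F_k$ and mean $v\sigma_{J_t}$ otherwise. We compare experiments through the law of $\sigma$ and the final state. Then $Q_{k^*+1}=P_v$. Also, $Q_0$ differs from $P_0$ only at times with $I_t=J_t$, so (9) gives

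$$\mathrm{TV}(P_0,Q_0)\le v\sqrt{n'(\varepsilon+1/N)} .$$

By the triangle inequality it remains to show, for $0\le k\le k^*$, that

$$\mathrm{TV}(Q_k,Q_{k+1})\le c\,v\sqrt{n'M/N}.\tag{10}$$

Fix a $k$-block, with design $\mathcal D_0$, initial memory state $S$ and final memory state $S'$. Let $F$ be the part of $F_k$ in the block. Write $\sigma_F=(\sigma_{J_t})_{t\in F}$, and write $\sigma_O$ for the coordinates belonging to the other labels of the block. The coordinates in $\sigma_F$ are distinct, and none of them is in $\sigma_O$.

Given $(S,\sigma_O,\mathcal D_0)$, the block is a channel $\mathcal K$ from $(Y_t)_{t\in F}$ to $S'$. This channel is the same in both experiments. For $t\in F$, let $\xi_t$ indicate that $t\notin F_{k+1}$. The two conditional laws of $S'$ are $\mathcal K(0)$ and $\mathcal K(v\xi\sigma_F)$, with products taken coordinatewise. We claim that, under $Q_k$,

$$E\,d_H^2\big(\mathcal K(v\xi\sigma_F),\mathcal K(0)\big)\le c\,v^2\,2^kM/N .\tag{11}$$

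Given the claim, condition on $(\sigma,\mathcal D)$ and apply Lemma 2 to the states at the ends of the $n'/2^k$ blocks. Jensen's inequality then gives (10).

We prove (11) in three steps. Let $\mathcal D'$ be the design outside the block. Under $Q_k$, the law of the samples in any $k$-block depends only on $\sigma$ and on that block's own design. Hence $\mathcal D_0$ is independent of $(S,\sigma,\mathcal D')$.

*Step 1: the memory holds little information about $\sigma_F$.* Each label occurs in the block with probability at most $2^{k+1}/N$. The chain rule and the independence of the coordinates of $\sigma$ give

$$I(S;\sigma_F\mid\sigma_O,\mathcal D)\le I(S;\sigma_F,\sigma_O\mid\mathcal D)\le\frac{2^{k+1}}N\sum_{j=1}^NI(S;\sigma_j\mid\sigma_{<j},\mathcal D')\le\frac{2^{k+1}M}N .$$

Apply Talagrand's inequality conditionally on $(S,\sigma_O,\mathcal D)$. It yields a vector $\sigma'$ that is conditionally uniform on $[-\frac12,\frac12]^F$ and has $E\|\sigma_F-\sigma'\|^2\le4\cdot2^kM/N$. By (9) and the triangle inequality, it suffices to prove (11) with $\sigma'$ in place of $\sigma_F$.

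*Step 2: the block passes little information about $\sigma'$.* Fix $(S,\sigma_O,\mathcal D)$ and feed the channel with signs of means $v\xi\sigma'$. All times in this step belong to $F$. Averaged over $\sigma'$, the signs are independent and fair, so $S'$ has law $\mathcal K(0)$.

Put $\iota_t=I(Y_t;S'\mid Y_{<t})$. These numbers depend only on $(S,\sigma_O,\mathcal D_0)$. They lie in $[0,1]$ and sum to at most $M$. Since $\sigma'_{<t}$ is independent of $(\sigma'_t,S')$ given $Y_{<t}$,

$$E_{\sigma'}\,d_H^2\big(\mathcal K(v\xi\sigma'),\mathcal K(0)\big)\le I(\sigma';S')\le\sum_{t\in F}I(\sigma'_t;S',Y_{<t}).$$

Given $(S',Y_{<t})$, the density of $\sigma'_t$ at $s$ is $1+v\xi_ts\,\bar y_t$, where $\bar y_t=E[Y_t\mid S',Y_{<t}]$. Bounding KL by the chi-square divergence shows that the $t$-th term is at most $v^2\xi_tE\bar y_t^2/12$. Pinsker's inequality gives $E\bar y_t^2\le2\iota_t$. The sum is therefore at most $v^2\sum_{t\in F}\xi_t\iota_t$.

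*Step 3: the learner cannot tell which labels matter.* It remains to show that

$$E\sum_{t\in F}\xi_t\iota_t\le8\cdot2^kM/N.$$

For $k=k^*$ this holds because $2^k>N/2$. For $k<k^*$, we have $\xi_t=1$ exactly when $J_t$ occurs in the other half of the enclosing $(k+1)$-block.

For each of the $2^{k+1}$ label positions $i$ in that other half, let $p_i$ be the conditional law of its label given $(S,\sigma)$. Define

$$\operatorname{ex}(j)=\sum_i\big(p_i(j)-3/N\big)_+ .$$

Since $x\ln x-x+1\ge(x-3)_+$, the sum $\sum_j(p_i(j)-3/N)_+$ is at most the KL divergence of $p_i$ from the uniform law. The mean of that divergence is the mutual information between the label and $S$, given $\sigma$. The $I$-labels are independent of one another and of $\sigma$, so their mutual informations with $S$ sum to at most $M$. The same holds for the $J$-labels. Hence $E\sum_j\operatorname{ex}(j)\le2M$.

By the independence of $\mathcal D_0$ and a union bound, for $t\in F$,

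$$E[\xi_t\mid S,\sigma,\mathcal D_0]\le6\cdot2^k/N+\operatorname{ex}(J_t).$$

Each of the $2^k$ labels $J_t$ in the block is uniform and independent of $(S,\sigma)$. Using $\sum\iota_t\le M$ for the first term and $\iota_t\le1$ for the second, we obtain

$$E\sum_{t\in F}\xi_t\iota_t\le6\cdot2^kM/N+2^k\cdot2M/N .$$

This proves (11) and the lemma. ∎

**Proof of Theorem 1(c):** Suppose first that $\Gamma_M\le129$. Take a one-step problem with a single pair, feature 1, and a sign reward of mean $0$ or $1/(2\sqrt n)$. By (9), the two laws of the data have total variation distance at most $\frac12$. The mean squared error is therefore at least $1/(cn)$ under one of them.

Otherwise choose $w$ at which the expression in (4) is at least $(\Gamma_M-1)/2$, and write $y=\psi(w)$. Then $w\ge64$ and $\tau y\ge64$. Let $g\ge0$, and then $h\ge0$, be the largest integers with

$$2^g\le\min\{w,\ C/6,\ \tau y/16\},\qquad2^{g+h}\le\min\{w,\tau\}.$$

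Put $\eta=2^{-g}y/2$ and $N=\lfloor\eta\tau/8\rfloor\ge1$. For $\sigma\in[-\frac12,\frac12]^N$ and $v\in[0,1]$, define a problem as follows. A state has one action unless two are named, and $b$ chooses uniformly among the available actions.

1. With probability $1-y/2$, the start state leads to a final state with reward 0. Otherwise it leads to a corridor of $g$ states.
2. In the corridor the actions are *advance* and *quit*. Quitting ends the episode, and $\pi$ always advances.
3. The corridor leads to a uniform label $i\in\{1,\dots,N\}$. From there the process moves to state $(0,i,z)$, where $z$ is a sign with mean $\sigma_i$.
4. At $(k,i,z)$ with $k<h$, the action *keep* leads to $(k+1,i,z)$. The action *shuffle* leads to $(k+1,i',z')$, with $(i',z')$ uniform. The policy $\pi$ always keeps.
5. The state $(h,i,z)$ is final. Its reward is $zY$, where $Y$ is a fresh sign with mean $v\sigma_i$.

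The action at a final state ends the episode and has feature 1. All other features and rewards are 0. Under $\pi$ we have $\sum_t\Delta_t=r_T-\theta$. Hence, for all $\gamma$ and $\lambda$,

$$A=1,\qquad\theta_\pi=\tfrac12\,y\,v\,\bar s,\qquad\bar s=\frac1N\sum_i\sigma_i^2 .$$

We check that the problem belongs to $\mathcal P(\psi,C,\tau)$. Its episodes have at most $g+h+3\le3+\log\tau$ steps, it has $2+2g+3N+4Nh\le\tau^2$ pairs, and $\bar\rho\le2$. The weight $W^*$ never exceeds $w$, and it exceeds 1 with $\pi$-probability at most $y/2$. Its tail is therefore at most $\psi$.

Every pair at a state $(k,i,z)$ has $q\ge\eta/(8N)\ge1/\tau$ and $\mu\le3y/(8N)$, so $\mu/q\le6\cdot2^g\le C$. The remaining pairs of $\mathcal X$ have $q\ge\eta/N$ and $\mu/q\le2^g$. Thus (3) holds.

Now draw $\sigma$ uniformly. A behavior episode passes through the corridor with probability $\eta$. Such an episode can be generated from one sample of the stream in Lemma 3, with $\varepsilon=2^{-h}$. The flag records that no shuffle occurred, $(I,Z)$ is the first label and sign, and $J$ is the last label. The rest of the episode can be filled in without knowing $\sigma$ or $v$.

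Condition on which episodes pass through the corridor and on the contents of all the others. The learner then becomes an $M$-bit learner for the stream. The expected number of samples is $n\eta\ge N$. By Lemma 3 and Jensen's inequality, the laws of $(\sigma,\hat\theta)$ under $v$ and under $0$ have total variation distance at most $cv\sqrt{n\eta\omega}$. Choose $v=c_0/\sqrt{n\eta\omega}$, with the absolute constant $c_0\le1$ small enough to make this distance at most $1/18$. Then $v\le1$, because $\omega\ge1/N$.

For every value of $\hat\theta$,

$$\hat\theta^2+\big(\hat\theta-\tfrac12yv\bar s\big)^2\ge\tfrac18y^2v^2\bar s^2 .$$

Integrate this against the minimum of the two laws. Since $E\bar s^2\ge1/144$ and $\bar s^2\le1/16$, the two average risks sum to at least $y^2v^2/2304$. Some problem in the class therefore has mean squared error at least $y\,2^g/(cn\omega)$.

Finally, our choices give

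$$2^g\ge\min\{w,C,\tau y\}/32,\qquad2^{g+h}\ge\min\{w,\tau\}/2,\qquad2^gN\ge\tau y/32.$$

Consequently,

$$\frac{2^g}\omega\ge\frac{\min\{w,C,\tau y\}+\min\{w,\tau y/M\}}{c\log^2\tau}\ge\frac{\min\{w,\ \tau y,\ C+\tau y/M\}}{c\log^2\tau}.$$

The choice of $w$ completes the proof. ∎

In particular, the exponent in Corollary 1 is sharp. Take $\psi(w)=w^{1-p}$ and $M\le\tau$. Evaluating (4) at $w=(\tau/M)^{1/p}$ gives $\Gamma_M\ge(\tau/M)^{2/p-1}$. The hard problems satisfy $E_b[W_{T-1}^p]\le1+\frac y2\,2^{(g+h)(p-1)}\le2$, so they meet the moment condition with $B=2$.

Several questions remain. The algorithm must recognize a state–action pair when it recurs, and the rate results do not cover $n<\tau$. We have not optimized the powers of $H$ or of the logarithms. The lower bound uses a single feature, so it does not settle the best dependence on $d$ and $\kappa$.
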